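# Top-K Ranking on General Comparison Graphs: When Spectral Ranking Is Optimal and Maximum Likelihood Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study top-$K$ ranking under the Bradley–Terry–Luce model, with $L$ comparisons on each edge of a given graph on $n$ items. We prove an entrywise error bound for the spectral method *Rank Centrality* that holds on every connected graph and involves no spectral gap. Its bias term decreases with the minimum degree, owing to a cancellation particular to stationary distributions, and we show that this term is tight. Two consequences follow. First, among graphs of average degree $d$ whose effective resistances have the smallest possible order, Rank Centrality always attains the information-theoretic lower bound on the sample size if and only if $d\gtrsim\sqrt{n/\log n}$. Second, spectral ranking can outperform maximum likelihood by a polynomial factor. On an explicit graph with one comparison per edge, Rank Centrality is minimax optimal, with error $O(n^{-1/4}\sqrt{\log n})$, while the maximum likelihood estimator is inconsistent.

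**Keywords:** Bradley–Terry–Luce models, Effective resistance, Maximum likelihood, Spectral methods, Top-$K$ ranking.

## 1 Introduction

Many ranking tasks ask for the best few items in a large collection, given noisy comparisons between some pairs. The two standard approaches are spectral ranking and maximum likelihood estimation (MLE). When the pairs are drawn uniformly at random, both need a sample size of the optimal order (Chen et al., 2019), and the MLE has the better constant (Chen et al., 2022). Spectral ranking is therefore usually viewed as a cheap substitute for the MLE.

Jang et al. (2016) asked when the substitute is optimal, including on comparison graphs fixed in advance. For graphs with degrees of order $d$ and a constant spectral gap, their upper bound for Rank Centrality exceeds their lower bound by a factor $1+n/d^2$. This led them to distinguish a dense regime from a sparse one at $d\approx\sqrt n$, and to suspect that spectral ranking falls short in the latter. For Erdős–Rényi graphs, Chen et al. (2019) showed that there is no such transition, so the threshold appeared to be an artifact of the proof.

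We show that on general graphs the threshold is real, and that above it spectral ranking can be far more accurate than the MLE.

**Main contributions.** Theorem 1 bounds the entrywise error of Rank Centrality on an arbitrary connected graph by a noise term plus a bias term. Theorem 2 shows that the bias term cannot be improved. Together they determine the worst-case sample complexity of Rank Centrality over graphs of low resistance and locate the transition at $d\asymp\sqrt{n/\log n}$ (Theorem 3). Theorem 4 gives a graph above this threshold on which the MLE fails.

The reason for the difference is as follows. For both estimators, each edge contributes a second-order bias of size about $1/(dL)$. For the MLE, these contributions add up along paths. For Rank Centrality, the leading part amounts to multiplying all transition rates out of an item by a common factor. This changes how long the walk stays at that item, but not where it goes next, so the effect does not accumulate.

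**Related work.** Rank Centrality is due to Negahban et al. (2017), and the minimax formulation of top-$K$ ranking to Chen and Suh (2015). Hendrickx et al. (2019) identified the role of effective resistance when each edge carries many comparisons. Chen (2023) proved resistance bounds for the MLE under an additional sample-size condition and studied graphs with locality, which our layered example resembles. See also Li et al. (2022) and Lee et al. (2026).

The closest recent guarantees use the algebraic connectivity $\lambda_2$. Yang and Ma (2026) bound the error of both estimators by $O(\log^{3/2}n/\sqrt{L\lambda_2})$. Han et al. (2026) bound the error of the MLE by a resistance term plus $O(\log^2n/(L\lambda_2))$. These bounds are better than ours on sparse expanders, but they deteriorate on graphs that mix slowly. On our layered graph with $d=\sqrt n$ we have $\lambda_2\asymp n^{-1/2}$, and the bound of Yang and Ma asks for more than $n$ times as many samples as ours. We know of no earlier example in which Rank Centrality has a better rate than the MLE.

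Our proofs borrow several ideas. Interpolating a smoothed maximum is a form of Lindeberg's method (Chatterjee, 2005), which we combine with the formula of Russo (1981). Comparing a nonreversible chain with its symmetrization is standard (Gaudillière and Landim, 2014). Splitting off a reciprocal-degree term from a Green function is in the spirit of von Luxburg et al. (2014). The bias of the MLE is an incidental-parameter effect (Neyman and Scott, 1948).

**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $i\sim j$ for adjacency, $d_i$ for the degree of $i$, and $\mathbf 1_i$ for the $i$th basis vector. Unless stated otherwise, all constants, including those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the dynamic range $b$ defined below.

## 2 Problem Formulation

**Comparison model and assumptions.**

- *Preference scores.* Item $i$ has a score $w_i\in[1,b]$, where $b>1$ is fixed.
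- *Comparison graph.* The compared pairs form a connected simple graph $\mathcal G=([n],\mathcal E)$ with minimum degree $d_{\min}$.
- *Pairwise comparisons.* Each pair $i\sim j$ is compared $L\ge1$ times. Item $i$ wins with probability $w_i/(w_i+w_j)$, independently over all comparisons. We denote by $y_{ij}=1-y_{ji}$ the fraction won by $i$.

Define the energy of a function $f$ and the effective resistance between two items by
$$\mathcal D(f)=\sum_{\{i,j\}\in\mathcal E}(f_i-f_j)^2,\qquad R_{st}=\max_{\mathcal D(f)\le1}(f_s-f_t)^2 .$$
The resistance is a metric, and it equals the least energy of a unit flow from $s$ to $t$ (Lyons and Peres, 2016). We set
$$R=\max_{s,t}R_{st},\qquad r=\max_{i\sim j}R_{ij},\qquad\text{so that}\qquad 1/d_{\min}\le r\le\min(1,R).\tag{1}$$

**Performance metric and goal.** We wish to recover the set of the $K$ highest-scoring items. With $w_{(1)}\ge\dots\ge w_{(n)}$ the sorted scores, let
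$$\Delta_K=\frac{w_{(K)}-w_{(K+1)}}{w_{(1)}},\qquad \operatorname{err}(\hat w)=\max_{s,t}\log\frac{\hat w_s/w_s}{\hat w_t/w_t}.$$
If $\operatorname{err}(\hat w)<\Delta_K$, the $K$ largest entries of $\hat w$ give the correct set. Both estimators need the directed graph of wins to be strongly connected. If it is not, we declare a failure and set $\operatorname{err}=\infty$.

## 3 Main Results

We begin with the upper bound.

**Theorem 1.** *There is a constant $c_1$ such that the following holds for every connected graph, every $L\ge1$ and every $w\in[1,b]^n$. If*
$$\eta:=c_1\sqrt{\frac RL\left(\log n+\frac{rn}{d_{\min}L}\right)}\le1,\tag{2}$$
*then Rank Centrality satisfies $\operatorname{err}(\hat w)<\eta$ with probability at least $1-n^{-2}$. In particular, for a large enough constant $C$, it recovers the top-$K$ set with this probability when*
$$L\ge C\left(\frac{R\log n}{\Delta_K^2}+\frac1{\Delta_K}\sqrt{\frac{Rrn}{d_{\min}}}\right).\tag{3}$$

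The proof is in Section 5. For $\Delta_K$ below a small constant, every ranking scheme needs $L\gtrsim R/\Delta_K^2$ (Appendix B). Hence Rank Centrality is within a factor $\log n$ of optimal on every graph with $rn\lesssim d_{\min}\log n$. When $r\asymp1/d_{\min}$, this condition reads $d_{\min}\gtrsim\sqrt{n/\log n}$, however slowly the graph mixes.

The second term in (2) is a bias. The next theorem shows that its dependence on every parameter is correct.

**Theorem 2.** *There are constants $c_2,c_3,c_4>0$ with the following property. Let $1\le m\le d$ be integers, let $r_0=1/m$ and $R_0\ge r_0$, and suppose that $c_3R_0\le c_4r_0n/d$. Then there is a graph on $n$ items with*
$$d_{\min}\ge d,\qquad|\mathcal E|\le c_2nd,\qquad r\le c_2r_0,\qquad R\le c_2R_0$$
*for which the following holds. Let*
$$c_3R_0\le L\le\frac{c_4r_0n}d,\qquad B=\frac{c_4}L\sqrt{\frac{R_0r_0n}d},\qquad K\le\frac n2,\qquad0<\Delta\le\min(c_4,B).$$
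*Then for some $w$ with $\Delta_K=\Delta$, with probability at least $3/4$, Rank Centrality has $\operatorname{err}(\hat w)\ge B$ and misses the top-$K$ set.*

The proof is in Section 6. Up to constants, this range of $L$ is the whole range in which the bias term matters. Above it, the noise term in (2) dominates, and below it, the noise term is already of order one.

To state the threshold, recall Theorem 2 of Jang et al. (2016). For large $n$ and small $\Delta$, on any graph, if
$$L|\mathcal E|\le c\,\frac{n\log n}{\Delta^2},\tag{4}$$
then every scheme errs with probability at least $1/4$ for some $w$ with $\Delta_K=\Delta$.

Fix a sufficiently large constant $A$, and let $\mathfrak G(n,d)$ be the class of connected graphs on $[n]$ with
$$|\mathcal E|\le And\qquad\text{and}\qquad R\le A/d .$$
By (1), their minimum and average degrees are of order $d$, and their resistance has the smallest order possible for their size. The class includes regular expanders, three-dimensional tori, and the layered graphs below with $d\ge\sqrt n$.

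**Theorem 3.** *There are constants $c_5,c_6>0$, depending on $b$ and $A$, such that the following holds for large $n$, integers $1\le d\le c_6n$, $K\le n/2$ and $0<\Delta\le c_6$. Let*
$$S=\frac{n\log n}{\Delta^2}+\frac{n^{3/2}}{\sqrt d\,\Delta}.\tag{5}$$

*(a) If $ndL\ge c_5S$, then on every graph in $\mathfrak G(n,d)$, and for every $w$ with $\Delta_K\ge\Delta$, Rank Centrality recovers the top-$K$ set with probability at least $1-n^{-2}$.*

*(b) There is a graph in $\mathfrak G(n,d)$ on which, whenever $ndL\le c_6S$, Rank Centrality errs with probability at least $1/4$ for some $w$ with $\Delta_K=\Delta$.*

The proof is in Section 7. By (4) and $L\ge1$, every scheme needs a sample size of order at least $S_0=\max(nd,\,n\log n/\Delta^2)$. Bounding this maximum below by the geometric mean gives
$$\frac S{S_0}\le1+\sqrt{\frac n{d^2\log n}}.$$
For $d\gtrsim\log n$, this order is attained at $\Delta\asymp\sqrt{\log n/d}$. For smaller $d$, the ratio is unbounded already at constant $\Delta$. Thus *Rank Centrality attains the lower bound throughout $\mathfrak G(n,d)$, at every separation, if and only if $d\gtrsim\sqrt{n/\log n}$.*

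Finally, we turn to the MLE. For $n=kd$, the *layered graph* has layers $V_1,\dots,V_k$ of $d$ items each, and two items are adjacent when they lie in consecutive layers. Its degrees are $d$ and $2d$. Spreading flows uniformly over layers shows that $r\le2/d$ and $R\le2/d+n/d^3$.

**Theorem 4.** *There are constants $c_7,c_8>0$ such that the following holds on the layered graph with $k\ge2$ and $d\ge c_7\log^3n$. For $K=d$ and each $0<\Delta\le c_8$, there is a $w$ with $\Delta_K=\Delta$ such that, for every $L\ge1$, with probability at least $1-n^{-2}$ the MLE exists and*
$$\operatorname{err}(\hat w^{\rm MLE})\ge\frac{c_8n}{d^2L}-c_7\sqrt{\left(\frac1d+\frac n{d^3}\right)\frac{\log n}L}.\tag{6}$$
*On this event, the MLE misses the top-$K$ set if the right side exceeds $2\Delta$.*

The proof is in Section 8. For $d=k=\sqrt n$, Theorems 1 and 4 give the following comparison.

| | Rank Centrality | MLE |
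|---|---|---|
| Worst-case error at $L=1$ | $O(n^{-1/4}\sqrt{\log n})$ | $\Omega(1)$ |
| Sample size for $\Delta_K=Cn^{-1/4}\sqrt{\log n}$ | $O(n^{3/2})$, which matches (4) | $\Omega(n^{7/4}/\sqrt{\log n})$ |

For $L=1$ and $n^{2/5}\ll d\ll n^{1/2}$, the error of Rank Centrality tends to zero while that of the MLE tends to infinity.

**Remark 1.** The loss in Theorem 3(b) is caused by the algorithm. Once $L\gtrsim\log n$, a least-squares estimator has error $O(\sqrt{R\log n/L})$ on every graph (Appendix B). At $\Delta\asymp d^{-1/2}$ it needs $L\asymp\log n$, whereas Rank Centrality needs $L\gtrsim\sqrt n/d$ on the graph of Theorem 3(b).

**Remark 2.** Jang et al. (2016) proposed Iterative Luce Spectral Ranking (Maystre and Grossglauser, 2015) as a possible improvement. Started from equal scores, its first iterate is Rank Centrality, and its fixed point is the MLE. On the layered graph with $d=\sqrt n$ and $L=1$, the first iterate is optimal and the fixed point is inconsistent.

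## 4 Conclusion and Future Work

On general comparison graphs, spectral ranking has a dense and a sparse regime, separated at degree $\sqrt{n/\log n}$. In the dense regime it needs no spectral gap and can succeed where the MLE fails.

Our lower bounds are worst-case statements over classes of graphs, and the exact order of the bias on each individual graph remains to be found. The graphs of Theorem 2 have a few items of large degree, and we have not shown that the same loss occurs on regular graphs. It would also be useful to know whether the cancellation persists for multiway comparisons.

## 5 Proof of Theorem 1

### 5.1 Algorithm Description

> **Algorithm 1: Rank Centrality** (Negahban et al., 2017). Form the Markov chain that moves from $i$ to each neighbor $j$ with probability $y_{ji}/\max_kd_k$ and otherwise stays at $i$. Output its stationary distribution $\hat w$.

Equivalently, $\hat w$ is stationary for the continuous-time walk with rates $y_{ji}$. We will also need other rates. An *array* is a family $x=(x_{ij})_{i\sim j}$ with $x_{ij}\ge0$ and $x_{ij}+x_{ji}=1$. Its walk jumps from $i$ to $j$ at rate $x_{ij}$. Define
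$$(\mathcal Lf)_i=\sum_{j\sim i}x_{ij}(f_i-f_j).$$
Let $Z_s(x)$ be the determinant of $\mathcal L$ with row and column $s$ deleted. By the matrix-tree and Markov chain tree theorems (Anantharam and Tsoucas, 1989), the walk is irreducible if and only if all $Z_s(x)>0$. In that case its stationary measure $\pi$ is proportional to $(Z_s(x))_s$.

For an irreducible array, put $\phi_i=\pi_i/w_i$, scaled so that $\min_i\phi_i=1$. We call $x$ *regular* if it is irreducible and $\max_i\phi_i\le e^2$. Then $1\le\pi_i\le e^2b$.

The noiseless array $q_{ij}=w_j/(w_i+w_j)$ has $\phi\equiv1$. Fix an orientation $e=(i,j)$ of every edge, and let $\sigma_e^2=q_{ij}q_{ji}$. We write $x+z\chi_e$ for $x$ with $x_{ij}$ increased and $x_{ji}$ decreased by $z$. With $\varepsilon=x-q$, we measure the noise by
$$N(x)=\max\Big\{\sum_{e=(i,j)}\varepsilon_{ij}(u_i+u_j)(f_i-f_j):\ \|u\|_\infty\le1,\ \mathcal D(f)\le1\Big\}.$$

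### 5.2 Proof Outline

We pass from $q$ to the observed array by revealing the comparisons gradually. Throughout this section, $d=d_{\min}$ and $\beta=\sqrt{Rrn/d}$. The first two lemmas are deterministic.

**Lemma 1.** *If $x$ is regular, there are numbers $A_e^s$ such that $Z_s(x+z\chi_e)=Z_s(x)(1+zA^s_e)$ for all $z$, and*
$$|A_e^s|\le Cr,\qquad\sum_e(A_e^s-A_e^t)^2\le CR\qquad\text{for all }s,t.$$

**Lemma 2.** *If $x$ is regular, then for all $s,t$,*
$$\Big|\sum_e\sigma_e^2\big[(A^s_e)^2-(A^t_e)^2\big]\Big|+\sum_e|A^s_e-A^t_e|\big[(A^s_e)^2+(A^t_e)^2\big]\le C\beta\Big(1+\frac{N(x)}{\sqrt n}\Big).$$

The first sum in Lemma 2 is the second-order bias, and the cancellation occurs there.

Let $\lambda=\sqrt{L\log n/R}$. By (1) and (2), $\lambda\ge1$ and $\lambda r/L\le1/c_1$ when $c_1$ is large. For irreducible $x$, define
$$V_{st}(x)=e^{-\lambda\eta}(\phi_s/\phi_t)^\lambda,\qquad V=\sum_{s,t}V_{st},\qquad\Psi=\psi(V),\quad\text{where }\psi(v)=1-(1-v)_+^2.$$
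Set $\Psi(x)=1$ for reducible $x$. Then $\Psi=1$ at the observed array whenever the conclusion of the theorem fails.

For $\alpha\in[0,1]$, keep the outcome of each comparison independently with probability $\alpha$, and replace it by its mean otherwise. Let $x^\alpha$ be the resulting array and $M(\alpha)=\mathbb E\Psi(x^\alpha)$.

**Lemma 3.** *For large $c_1$, and with $C$ independent of $c_1$,*
$$M'(\alpha)\le\frac CL\,\mathbb E\Big[\Big(\lambda^2R+\lambda\beta\Big(1+\frac{N(x^\alpha)}{\sqrt n}\Big)\Big)\Psi(x^\alpha)\Big].$$

We now deduce the theorem. Put $T=\log n+\lambda\beta/L$. Then $\log n\le T\le2n$ and $\lambda\eta\ge c_1T/\sqrt2$. For $H\ge4$, Lemma 6 in Appendix A gives
$$\mathbb E\big(N(x^\alpha)/\sqrt n-H\big)_+\le10^ne^{-nH^2/8}.$$
Since $\Psi\le1$, Lemma 3 yields $M'\le C_0HT\,M+C_0T\,10^ne^{-nH^2/8}$ for a constant $C_0$. Also $M(0)\le2n^2e^{-\lambda\eta}$. By Grönwall's inequality,
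$$M(1)\le2n^2e^{(C_0H-c_1/\sqrt2)T}+2C_0n\,10^ne^{2C_0Hn-nH^2/8}.$$
Choose $H$ so that the second term is at most $n^{-2}/2$ for all $n\ge2$. Then choose $c_1$ so that the first term is too. This proves Theorem 1. ∎

### 5.3 Proof of Lemma 1

Since $\pi^\top\mathcal L(f^2)=0$ and $\pi_ix_{ij}+\pi_jx_{ji}\ge1$, every $f$ satisfies
$$\sum_i\pi_if_i(\mathcal Lf)_i=\frac12\sum_i\sum_{j\sim i}\pi_ix_{ij}(f_i-f_j)^2\ge\frac12\mathcal D(f).\tag{7}$$
This does not require $x$ to be close to $q$, which is why $L=1$ is allowed.

Let $g^s_k(j)$ be the expected time that the walk started at $j$ spends at $k$ before hitting $s$. The matrix $(g_k^s(j))_{j,k\ne s}$ is the inverse of $\mathcal L$ with row and column $s$ deleted, and $g^s_k(j)=0$ if $s\in\{j,k\}$. Passing to $x+z\chi_e$ adds the rank-one matrix $z(\mathbf 1_i+\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top$ to $\mathcal L$. The matrix determinant lemma gives the claimed identity with
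$$A_e^s=a^s_{ij}-a^s_{ji},\qquad a_{ij}^s=g_i^s(i)-g^s_i(j).\tag{8}$$

For $s\ne t$, let $v=g_s^t/\pi_s$. Then $v_t=0$, and $\pi^\top\mathcal L=0$ gives
$$\mathcal Lv=\mathbf 1_s/\pi_s-\mathbf 1_t/\pi_t.\tag{9}$$
By (7), $\mathcal D(v)\le2v_s$. By definition, $v_s^2\le R_{st}\mathcal D(v)$. Hence
$$v_s\le2R_{st},\qquad\mathcal D(v)\le4R_{st}.\tag{10}$$
Split the walk from $k$ at its first visit to $j$. The strong Markov property and (10) give
$$0\le g^s_k(k)-g^s_k(j)\le g_k^j(k)\le CR_{kj}.\tag{11}$$
With (8), this proves $|A_e^s|\le Cr$.

Finally, $A_e^s-A_e^t$ is the derivative of $\log(\pi_s/\pi_t)$ at $z=0$. Differentiating $\pi^\top\mathcal L=0$ and applying the result to $v$, we obtain from (9) that
$$A_e^s-A_e^t=-(\pi_i+\pi_j)(v_i-v_j).\tag{12}$$
The last claim follows from (10). ∎

### 5.4 Proof of Lemma 2

Assume $s\neq t$ and keep $v$ as above. Fix $u\in\{s,t\}$, and abbreviate $g_k=g_k^u$ and $a_{ij}=a_{ij}^u$. Put $\kappa_{ij}=q_{ij}q_{ji}(\pi_i+\pi_j)$. By (8) and (12), the first sum in the lemma equals $-(\Gamma^s+\Gamma^t)$, where
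$$\Gamma^u=\sum_i\sum_{j\sim i}\kappa_{ij}(v_i-v_j)\,a_{ij}.$$

**Step 1: the main part of $a_{ij}$ depends only on $i$.** Let $o_i=\sum_{j\sim i}x_{ij}$. Stationarity gives $\pi_io_i=\sum_{k\sim i}\pi_kx_{ki}\ge d_i-o_i$, so $o_i\ge cd_i$. Set $\tau_i=1/o_i$ for $i\ne u$ and $\tau_u=0$, and write $a_{ij}=\tau_i+\tilde a_{ij}$. We claim that
$$\sum_i\sum_{j\sim i}\tilde a_{ij}^2\le C\,\frac{rn}d.\tag{13}$$

We have $\tilde a_{uj}=0$. For $i\ne u$, the inverse relation reads $o_ig_i-\sum_{k\sim i}x_{ki}g_k=\mathbf 1_i$. Thus $\tilde a_{ij}=\tau_i\sum_{k\sim i}x_{ki}(g_k(i)-g_k(j))$, and by Cauchy–Schwarz,
$$\sum_i\sum_{j\sim i}\tilde a_{ij}^2\le\frac Cd\sum_{k\ne u}\ \sum_{i\sim k}\sum_{j\sim i}\big(g_k(i)-g_k(j)\big)^2.\tag{14}$$

Fix $k\ne u$. By (11) and the triangle inequality for resistance, $g_k\ge g_k(k)-C'r$ within two steps of $k$. Let
$$\vartheta=(g_k(k)-C'r)_+,\qquad f=(g_k-\vartheta)_+ .$$
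Wherever $f_i>0$, we have $i\ne u$ and $(\mathcal Lf)_i\le(\mathcal Lg_k)_i=\mathbf 1_k(i)$. So (7) gives $\mathcal D(f)\le2\pi_kf_k\le Cr$. Within two steps of $k$ we have $f=g_k-\vartheta$. The inner double sum in (14) is therefore at most $2\mathcal D(f)$, and (13) follows.

By (10), (13) and Cauchy–Schwarz, the terms $\tilde a_{ij}$ contribute $O(\beta)$ to $\Gamma^u$.

**Step 2: the energy of $\phi$.** Since $w_ix_{ij}-w_jx_{ji}=\varepsilon_{ij}(w_i+w_j)$, the identity $2\pi^\top\mathcal L\phi=0$ can be written as
$$\sum_{e}(w_ix_{ij}+w_jx_{ji})(\phi_i-\phi_j)^2=-\sum_e\varepsilon_{ij}(w_i+w_j)(\phi_i^2-\phi_j^2).$$
The left side is at least $\mathcal D(\phi)$. The right side is at most $bN(x)\sqrt{\mathcal D(\phi^2)}\le CN(x)\sqrt{\mathcal D(\phi)}$. Hence
$$\sqrt{\mathcal D(\phi)}\le CN(x).\tag{15}$$

**Step 3: cancellation.** Using $w_iq_{ij}=w_jq_{ji}$, we have
$$\kappa_{ij}=\pi_ix_{ij}-\pi_i\varepsilon_{ij}+w_iq_{ij}^2(\phi_j-\phi_i).$$
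The contribution of the terms $\tau_i$ to $\Gamma^u$ is therefore
$$\sum_i\tau_i\pi_i(\mathcal Lv)_i-\sum_e\varepsilon_{ij}(\tau_i\pi_i+\tau_j\pi_j)(v_i-v_j)+\sum_i\sum_{j\sim i}\tau_iw_iq_{ij}^2(\phi_j-\phi_i)(v_i-v_j).$$
By (9), the first sum collapses to $\tau_s-\tau_t=O(1/d)$. The second is $O(N(x)\sqrt R/d)$ by (10) and the definition of $N$. The third obeys the same bound by (10) and (15). By (1), $1/d\le\beta$ and $\sqrt R/d\le\beta/\sqrt n$. This bounds the first sum in the lemma.

**Step 4: the second sum.** Since $|\tilde a_{ij}|\le C$, equations (8) and (13) give
$$\sum_e(A_e^u)^4\le C\sum_id_i\tau_i^4+C\sum_i\sum_{j\sim i}\tilde a_{ij}^2\le C\,\frac{rn}d .$$
By Cauchy–Schwarz and Lemma 1, the second sum in the lemma is at most $C\beta$. ∎

### 5.5 Proof of Lemma 3

Write $x=x^\alpha$. For a comparison $a$ on the edge $e=(i,j)$, let $x^{-a}$ be $x$ with that comparison replaced by its mean. Let $z_a$ be an independent variable distributed as $(\mathrm{Bernoulli}(q_{ij})-q_{ij})/L$. It has mean zero and variance $\sigma_e^2/L^2$.

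The expectation of $\Psi$ is affine in the probability of keeping any one comparison. Therefore
$$M'(\alpha)=\mathbb E\sum_aJ_a,\qquad J_a=\mathbb E_{z_a}\big[\Psi(x^{-a}+z_a\chi_e)-\Psi(x^{-a})\big].$$
We bound $\sum_aJ_a$ pointwise. All arrays appearing in it have the form $x+z\chi_e$ with $|z|\le1/L$.

If $\Psi=1$ at all of them, the sum vanishes. Otherwise one of them, say $x'$, is irreducible with $V(x')<1$, and so has $\max_i\phi_i<e^\eta\le e$. Apply Lemma 1 at $x'$. Going from $x'$ to $x$ multiplies each $Z_s$ by $1+O(r/L)$ and each $V_{st}$ by $1+O(\lambda r/L)$. For large $c_1$, it follows that $x$ is regular and $V(x)\le2$. In particular, $V(x)\le2\Psi(x)$.

Now apply Lemma 1 at $x$. It gives
$$V_{st}(x+z\chi_e)=V_{st}(x)\,U(z),\qquad U=e^{\lambda F},\qquad F(z)=\log\frac{1+zA_e^s}{1+zA^t_e}.$$
Write $D=A_e^s-A^t_e$, $P=(A^s_e)^2-(A^t_e)^2$ and $Q=(A^s_e)^2+(A^t_e)^2$, suppressing the indices. For $|z|\le1/L$, direct differentiation gives $F'=O(|D|)$ and $F''=-P+O(|D|Q)$. Since $\lambda|D|/L\le C$ and $|P|\le C|D|$, we get
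$$U=1+O(\lambda|D|/L),\qquad U''=-\lambda P+O(\lambda^2D^2+\lambda|D|Q).$$

The function $\psi$ is concave. Together with Taylor's theorem and $\mathbb Ez_a=0$, this gives
$$J_a\le\psi'\big(V(x^{-a})\big)\,\frac{\sigma_e^2}{2L^2}\sum_{s,t}V_{st}(x)\big[-\lambda P+O(\lambda^2D^2+\lambda|D|Q)\big].$$
To preserve the cancellation in $\sum_e\sigma_e^2P$, we need a prefactor that does not depend on $a$. As $\psi'$ is Lipschitz,
$$\big|\psi'(V(x^{-a}))-\psi'(V(x))\big|\le C\lambda\sum_{s,t}V_{st}(x)|D|.$$
Replacing $\psi'(V(x^{-a}))$ by $\psi'(V(x))$ in front of the term $-\lambda P$ thus costs at most
$$\frac{C\lambda^2}{L^2}\Big(\sum_{s,t}V_{st}|D|\Big)^2\le\frac{2C\lambda^2}{L^2}\sum_{s,t}V_{st}D^2 .$$
Summing over the $L$ comparisons on each edge, and using $0\le\psi'\le2$, we obtain
$$\sum_aJ_a\le\frac CL\sum_{s,t}V_{st}(x)\Big[\lambda\Big|\sum_e\sigma_e^2P\Big|+\lambda^2\sum_eD^2+\lambda\sum_e|D|Q\Big].$$
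Lemmas 1 and 2, together with $V(x)\le2\Psi(x)$, complete the proof. ∎

## 6 Proof of Theorem 2

### 6.1 Construction

The graph uses parallel branches to average out the noise, and segments in series to add up the bias. Let $D=D_0d$, where $D_0\ge64$ is an integer constant chosen in Lemma 5. Set
$$k=\frac n{20D},\qquad\ell=\Big\lfloor\sqrt{kR_0/r_0}\Big\rfloor,\qquad W=\Big\lfloor\sqrt{kr_0/R_0}\Big\rfloor,\qquad\rho=(mL)^{-1/2}.$$
Then $\ell\ge W$. By taking $c_3$ large and $c_4$ small, the hypotheses let us make each of
$$\rho,\qquad\frac1W,\qquad\frac{\ell\rho^2}W,\qquad\frac1{\ell W\rho^2}\tag{16}$$
smaller than any prescribed constant. Moreover, $\ell\rho^2\asymp\sqrt{R_0r_0n/d}\,/L$.

A *link* between two *terminals* $u,v$ is a new clique $I$ on $D$ items, of which $m$ items, called *ports*, are joined to both $u$ and $v$. A *branch* consists of three links in series, and so has two inner terminals. The graph is built as follows.

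1. Take terminals $a_0,\dots,a_\ell$, called *hubs*, and join $a_{j-1}$ to $a_j$ by $W$ branches.
2. Join one more terminal $a_*$ to $a_0$ by a single link.
3. Put each terminal in a clique with $D-1$ new items.
4. So far at most $9\ell WD<n/2$ items have been used. Split the others into groups of size between $D$ and $2D$, and make each group together with $a_0$ a clique.

Clearly $d_{\min}\ge d$ and $|\mathcal E|\lesssim nd$. Sending a unit flow evenly through the ports shows that each item of $I$ is within resistance $1/m+2/D\le3/m$ of either terminal. Hence $r\le6/m$. Every item is within resistance $O(1/m)$ of a hub, and consecutive hubs are within $18/(mW)$ of each other. So $R\lesssim(1+\ell/W)/m\lesssim R_0$.

We give the scores up to a common factor $\sqrt b$. In each branch, the inner terminal nearer to the hub of larger index has score $\theta=b^{-1/2}$. The item $a_*$ and $K-1$ of the items from step 4 have score $1/(1-\Delta)$. All other items have score $1$. Then $\Delta_K=\Delta$.

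### 6.2 Proof Outline

In this section $x_{ij}=y_{ji}$. We write $O_*(\epsilon)$ for a random variable whose $L^p$ norm is at most $C_p\epsilon$ for every $p<\infty$, with $C_p$ depending only on $p$ and $b$. When estimating bounded variables, we may discard any event whose probability is at most $C_p\rho^p$ for every $p$.

Watching the walk only while it is in a given set of items preserves the ratios of the stationary masses on that set. Watched on the terminals, it crosses a link from $u$ to $v$ at rate $m\xi$, where
$$\xi=\frac1m\sum_{i\text{ port}}x_{ui}h_i$$
and $h_i$ is the probability of reaching $v$ before $u$ from $i$. Define the reverse rate $m\xi'$ in the same way.

**Lemma 4.** *Let $\alpha$ and $\gamma$ be the averages of $x_{ui}$ and $x_{iv}$ over the ports. Then, with $0/0=0$,*
$$(\xi,\xi')=\Big(\frac{\alpha\gamma}{1-\alpha+\gamma},\ \frac{(1-\alpha)(1-\gamma)}{1-\alpha+\gamma}\Big)+O_*(\rho^2+D^{-1/4}\rho).\tag{17}$$

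Number the links of a branch $1,2,3$, starting from the hub of smaller index. Eliminating the two inner terminals gives forward and backward rates $mX$ and $mX'$ between the hubs, where
$$X=\frac{\xi_1\xi_2\xi_3}Q,\qquad X'=\frac{\xi_1'\xi_2'\xi_3'}Q,\qquad Q=\xi_1'(\xi_2'+\xi_3)+\xi_2\xi_3.$$
Both $X$ and $X'$ lie in $[0,1]$.

**Lemma 5.** *There is a constant $X^*>0$ such that $X$ and $X'$ both equal $X^*+O_*(\rho)$. If $D_0$ is large and $\rho$ is small, then $\log(\mathbb EX/\mathbb EX')\ge c_0\rho^2$ for a constant $c_0>0$.*

We now deduce the theorem. Write the averages of $X$ and $X'$ over the branches between $a_{j-1}$ and $a_j$ as $(1+U_j)\mathbb EX$ and $(1+U'_j)\mathbb EX'$. The pairs $(U_j,U'_j)$ are independent and centered, with variances $O(\rho^2/W)$. Except with probability $O(\ell\rho^2/W)$, all of these variables have absolute value at most $1/2$.

Watched on the hubs, the walk is a birth-and-death chain. On the event just described, if the walk is irreducible, then
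$$\log\frac{\hat w_{a_\ell}}{\hat w_{a_0}}=\sum_{j=1}^\ell\log\frac{(1+U_j)\mathbb EX}{(1+U_j')\mathbb EX'}\ge c_0\ell\rho^2+\sum_j(U_j-U_j')-\sum_jU_j^2.$$
By the inequalities of Chebyshev and Markov, the right side is at least $c_0\ell\rho^2/2$, except with probability $O(1/(\ell W\rho^2)+1/W)$. By (16), the exceptional probabilities so far total at most $1/8$. As $a_0$ and $a_\ell$ have equal scores, $\operatorname{err}(\hat w)\ge B$ when $c_4$ is small.

Applying Lemma 4 to the link at $a_*$ shows that $\log(\xi/\xi')\le2\Delta+C\rho$ with probability at least $7/8$. This ratio $\xi/\xi'$ is $\hat w_{a_*}/\hat w_{a_0}$. Since $\ell\rho\ge\sqrt{\ell W\rho^2}$ is large and $\Delta\le B$, we have $2\Delta+C\rho<c_0\ell\rho^2/2$. So $a_\ell$, which is outside the top-$K$ set, is ranked above $a_*$, which is inside it. ∎

The failure is not a product of our convention on reducible walks. Once $mL\ge C\log n$, with high probability every clique is strongly connected and every terminal both beats and loses to a port of each of its links. The walk is then irreducible.

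### 6.3 Proof of Lemma 4

Let $\mathcal L_I$ be the operator $\mathcal L$ of the clique $I$ alone, and write $\operatorname{osc}f=\max f-\min f$. All scores in $I$ are equal. For distinct $i,i',j\in I$, the number $\min(x_{ij},x_{i'j})$ is at least the fraction of the $L$ rounds in which $j$ beats both $i$ and $i'$, which has mean $1/4$. By Hoeffding's inequality, outside an event of probability $D^2e^{-cDL}$,
$$\sum_{j\in I\setminus\{i,i'\}}\min(x_{ij},x_{i'j})\ge D/8\qquad\text{for all distinct }i,i'\in I.$$
We discard that event, which depends only on the edges inside $I$. Evaluating $\mathcal L_If$ at a maximum and a minimum of $f$ gives
$$\operatorname{osc}(\mathcal L_If)\ge(D/8)\operatorname{osc}f.\tag{18}$$

**The stationary measure of the clique.** By (18), $\mathcal L_I$ has a unique stationary measure $\mu$ of total mass $D$. Let $\nu^\top=\mathbf 1^\top\mathcal L_I$. Each $\nu_i=\sum_j(x_{ij}-x_{ji})$ is $O_*(\sqrt{D/L})$.

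Given $\|g\|_\infty\le1$, solve $\mathcal L_If=g-(\mu^\top g/D)\mathbf 1$. By (18), we may take $\|f\|_\infty\le8/D$. Since $(\mathbf 1-\mu)^\top g=\nu^\top f$, we obtain
$$\|\mu-\mathbf 1\|_1\le8\|\nu\|_1/D=O_*(\sqrt{D/L}).$$
Stationarity gives $(\mu_i-1)\sum_jx_{ij}=-\nu_i+\sum_j(\mu_j-1)x_{ji}$, with sums over $I$, and $\sum_jx_{ij}\ge D/8$. Hence $\mu_i=1+O_*(\rho)$ for each $i$.

**The hitting probabilities.** For a port $i$, put
$$\kappa_i=x_{iu}+x_{iv},\qquad\kappa^*=\mathbb E\kappa_i,\qquad h^*=\mathbb Ex_{iv}/\kappa^*,\qquad\zeta_i=x_{iv}-\kappa_ih^*.$$
Put $\kappa_i=\zeta_i=0$ elsewhere in $I$. The $\zeta_i$ are independent, centered, $O_*(L^{-1/2})$, and independent of $\mu$. First-step analysis shows that $f=h-h^*$ satisfies
$$\kappa_if_i+(\mathcal L_If)_i=\zeta_i.\tag{19}$$
Let $\bar\zeta$ be the average of $\zeta_i$ over the ports. Conditioning on $\mu$, we find
$$\frac1m\sum_i\mu_i\zeta_i=\bar\zeta+O_*(\rho^2),\qquad\frac1m\sum_i\mu_i\kappa_i=\kappa^*+O_*(\rho).$$
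Discard the event that the last average, or $1-\alpha+\gamma$, is below $\kappa^*/2$. Summing (19) against $\mu$ gives
$$\bar f:=\frac{\sum_i\mu_i\kappa_if_i}{\sum_i\mu_i\kappa_i}=\frac{\bar\zeta}{\kappa^*}+O_*(\rho^2)=\frac\gamma{1-\alpha+\gamma}-h^*+O_*(\rho^2).$$
As $\bar f$ is a weighted average of $f$, we have $\|f\|_\infty\le|\bar f|+\operatorname{osc}f$. Then (18), (19) and $D\ge64$ give
$$\operatorname{osc}f\le\frac CD\big(\|\zeta\|_\infty+|\bar f|\big)=O_*(D^{-1/4}\rho),$$
where we used $\|\zeta\|_\infty\le\|\zeta\|_4=O_*(m^{1/4}L^{-1/2})$ and $m\le D$.

So $h_i$ equals $\gamma/(1-\alpha+\gamma)$ up to the error in (17), simultaneously for all $i$. This proves the claim for $\xi$. The claim for $\xi'$ follows by exchanging $u$ and $v$. ∎

### 6.4 Proof of Lemma 5

Let $p=\theta/(1+\theta)<1/2$. The six averages $(t_1,\dots,t_6)=(\alpha_1,\gamma_1,\alpha_2,\gamma_2,\alpha_3,\gamma_3)$ are independent, with means
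$$t^*=\big(\tfrac12,\tfrac12,\tfrac12,p,1-p,\tfrac12\big)$$
and variances $t_j^*(1-t^*_j)\rho^2$.

Put $Y=\xi_1\xi_2\xi_3-\xi'_1\xi'_2\xi'_3$. Let $Y^\circ$ and $Q^\circ$ be the rational functions of $t$ obtained by substituting the main terms of (17) into $Y$ and $Q$. A star denotes the value of such a function at $t^*$. Since $\prod t_j^*=\prod(1-t_j^*)$, we have $Y^*=0$ and $X^*=X'^*>0$. Lemma 4 now gives the first claim.

Link 1 is symmetric, and link 3 is the mirror image of link 2. Hence $\mathbb E\xi_1=\mathbb E\xi_1'$, $\mathbb E\xi_2=\mathbb E\xi_3'$ and $\mathbb E\xi_3=\mathbb E\xi_2'$. By independence, $\mathbb EY=0$ exactly. Expanding $1/Q$ around $Q^*$ gives
$$\mathbb E(X-X')=-\frac{\mathbb E[Y(Q-Q^*)]}{(Q^*)^2}+O(\rho^3).$$
Only the linear parts of $Y$ and $Q$ matter in this expression. At $t^*$ we have $\partial_jY^\circ=X^*Q^*/(t_j^*(1-t_j^*))$. With $\partial=\sum_j\partial_j$, Lemma 4 therefore gives
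$$\mathbb E(X-X')=-\frac{X^*}{Q^*}\,\partial Q^\circ(t^*)\,\rho^2+O(\rho^3+D^{-1/4}\rho^2).\tag{20}$$

It remains to compute $\partial Q^\circ$. The operator $\partial$ annihilates each denominator $1-\alpha+\gamma$. At $t^*$, the main terms of (17) satisfy
$$\xi_2=\frac p{1+2p},\quad\xi_2'=\xi_3=\frac{1-p}{1+2p},\quad\partial\xi_2=-\partial\xi_1'=1,\quad\partial\xi_3=-\partial\xi_2'=\frac{3-2p}{1+2p}.$$
Consequently,
$$\partial Q^\circ(t^*)=-\xi_3+\xi_2\,\partial\xi_3=\frac{2p-1}{(1+2p)^2}<0.$$
For large $D_0$ and small $\rho$, the right side of (20) is at least $c\rho^2$. Since $\mathbb EX\le1$, the second claim follows. ∎

## 7 Proof of Theorem 3

A graph in $\mathfrak G(n,d)$ has $r\le R\le A/d$ and, by (1), $d_{\min}\ge d/A$. Substituting these bounds into (3) proves (a).

For (b), take the graph of Theorem 2 with $m=d$ and $R_0=r_0=1/d$. It belongs to $\mathfrak G(n,d)$ when $A\ge c_2$. By (4), there is a constant $c'$ such that every scheme errs with probability at least $1/4$ when $L\le c'\log n/(d\Delta^2)$.

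In the remaining case, $ndL\le c_6S$ with $c_6\le c'/2$ implies
$$\frac{c'\log n}{d\Delta^2}<L\le\frac{2c_6\sqrt n}{d^{3/2}\Delta}.$$
The left inequality gives $L\ge c_3R_0$ for large $n$. The right one gives $\Delta\le B$ for small $c_6$. Dividing the square of the upper bound by the lower bound gives
$$L\le\frac{4c_6^2\,n}{c'd^2\log n}\le\frac{c_4r_0n}d .$$
All hypotheses of Theorem 2 hold, and (b) follows. ∎

## 8 Proof of Theorem 4

Let $\sigma(z)=1/(1+e^{-z})$, $\theta_i=\log w_i$ and $a=\frac13\log b$. On $V_l$ with $l\ge2$, set $\theta_i=a\cdot(l\bmod3)$. On $V_1$, set $\theta_i=2a-\log(1-\Delta)$. The top-$d$ set is $V_1$, and $\Delta_K=\Delta$.

Let $\gamma_l$ be the increment of $\theta$ from $V_l$ to $V_{l+1}$. For $l\ge2$, these increments cycle through $-2a,a,a$. Put $s_l=\sigma'(\gamma_l)$ for $1\le l<k$, $s_0=s_k=0$, and $t_l=s_{l-1}+s_l$. Let $l_*\ge k-2$ be the last index congruent to $2$ modulo $3$.

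**Noise.** Define
$$\epsilon_i=\frac1d\sum_{j\sim i}(y_{ij}-\mathbb Ey_{ij}),\qquad\bar\epsilon_l=\frac1{d^2}\sum_{i\in V_{l+1},\,j\in V_l}(y_{ij}-\mathbb Ey_{ij}),\qquad\eta=\sqrt{\frac{\log n}{dL}}.$$
Within a layer $V_l$, the $\epsilon_i$ are independent, have variance $t_l/(dL)$, and are sub-Gaussian at that scale. The $\bar\epsilon_l$ are independent of one another. By the inequalities of Hoeffding and Bernstein, with probability at least $1-n^{-2}$, for all $i$ and $l$,
$$|\epsilon_i|\le C\eta,\qquad|\bar\epsilon_l|\le\frac{C\eta}{\sqrt d},\qquad\Big|\sum_{l<l_*}\frac{\bar\epsilon_l}{s_l}\Big|\le C\eta\sqrt{\frac kd},$$
$$\Big|\frac1d\sum_{i\in V_l}\epsilon_i^2-\frac{t_l}{dL}\Big|\le\frac C{dL}\sqrt{\frac{\log n}d}.$$
We work on this event. Let $\epsilon_i^\circ$ be $\epsilon_i$ minus its layer average. That average equals $\bar\epsilon_{l-1}-\bar\epsilon_l=O(\eta/\sqrt d)$, with $\bar\epsilon_0=\bar\epsilon_k=0$.

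**Locating the MLE.** For $i\in V_l$, write a candidate as $\hat\theta_i=\theta_i+\mu_l+z_i$, where $z$ sums to zero on each layer. Put $\delta_l=\mu_{l+1}-\mu_l$ and $\Omega_{ij}=\sigma(\hat\theta_i-\hat\theta_j)-y_{ij}$.

The likelihood equations are $\sum_{j\sim i}\Omega_{ij}=0$ for all $i$. They hold if $\Omega$ sums to zero over each $V_{l+1}\times V_l$ and $\sum_{j\sim i}\Omega_{ij}$ is constant on each layer. On the set where all $|\delta_l|,|z_i|\le C'\eta$, Taylor's theorem puts these two conditions in the form
$$\delta_l=\bar\epsilon_l/s_l+O(\eta^2),\qquad z_i=\epsilon_i^\circ/t_l+O(\eta^2).\tag{21}$$
The remainders are continuous in $(\delta,z)$, and those in the second equation sum to zero on each layer.

Choose $C'$ large, and then $c_7$ large so that $\eta$ is small. The right sides of (21) then map this compact convex set into itself, and Brouwer's theorem gives a solution. The log-likelihood is strictly concave modulo constants, so this solution is the MLE.

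**The bias.** Let $\omega=\sqrt{\log^3n/d}$, so that $\omega\le c_7^{-1/2}$ and $\eta^3\le\omega/(dL)$. By (21) and the noise bounds,
$$Z_l:=\frac1d\sum_{i\in V_l}z_i^2=\frac{1/t_l+O(\omega)}{dL},\qquad\delta_l^2=O\Big(\frac\omega{dL}\Big).$$
Expand the condition on $V_{l+1}\times V_l$ to second order. The cross terms vanish because $z$ is centered on each layer, and we get
$$\bar\epsilon_l=s_l\delta_l+\tfrac12\sigma''(\gamma_l)\big(\delta_l^2+Z_l+Z_{l+1}\big)+O(\eta^3).$$
Since $\sigma''(\gamma)=-\sigma'(\gamma)\tanh(\gamma/2)$, this gives
$$\delta_l=\frac{\bar\epsilon_l}{s_l}+\frac1{2dL}\Big[\tanh\Big(\frac{\gamma_l}2\Big)\Big(\frac1{t_l}+\frac1{t_{l+1}}\Big)+O(\omega)\Big].\tag{22}$$
With $\tau=\tanh(a/2)$, the main term in the bracket, summed over any three consecutive indices away from the two ends, equals
$$\frac\tau{\sigma'(a)}+\frac{2(\tau-\tanh a)}{\sigma'(a)+\sigma'(2a)}=\frac{4\tau}{1-\tau^2}-\frac{8\tau(1+\tau^2)}{2+\tau^2+\tau^4}=\frac{4\tau^3(1+3\tau^2)}{(1-\tau^2)(2+\tau^2+\tau^4)}>0.$$
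For large $c_7$, this constant dominates the $O(\omega)$ terms. Sum (22) over $l<l_*$. The boundary terms contribute $O(1/(dL))=O(\eta)$. So for $i\in V_{l_*}$ and $j\in V_1$,
$$(\hat\theta_i-\theta_i)-(\hat\theta_j-\theta_j)\ge\frac{ck}{dL}-C\eta\Big(1+\sqrt{k/d}\Big).$$
Since $k=n/d$, this proves (6). Finally, $\theta_j-\theta_i=-\log(1-\Delta)\le2\Delta$. If the right side of (6) exceeds $2\Delta$, the MLE therefore ranks $V_{l_*}$ above $V_1$. ∎

## Appendix A. Concentration of the Noise (Lemma 6)

**Lemma 6.** *For every $\alpha\in[0,1]$ and $h>0$, we have $\mathbb P[N(x^\alpha)>h\sqrt n]\le10^ne^{-h^2n/8}$.*

*Proof.* The maximum over $u$ is attained on $\{\pm1\}^n$. On functions modulo constants, $\sqrt{\mathcal D}$ is a Euclidean norm, so its unit sphere has a $1/2$-net with at most $5^n$ points. Thus $N(x^\alpha)$ is at most twice the largest of $10^n$ sums.

Each sum has independent centered terms. The term for the edge $(i,j)$ lies in an interval of length at most $2|f_i-f_j|$. By Hoeffding's inequality, the sum exceeds $t$ with probability at most $e^{-t^2/2}$. Take $t=h\sqrt n/2$. ∎

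## Appendix B. Two Benchmarks

These two elementary facts, in the spirit of Hendrickx et al. (2019), are used only to interpret the theorems.

**Every scheme needs $L\gtrsim R/\Delta^2$.** Choose $s,t$ with $R_{st}=R$. Let $v\in[0,1]^n$ be the voltage with $v_s=1$ and $v_t=0$, so that $\mathcal D(v)=1/R$. Let $\log w^0$ equal $\frac12\log b$ at $s$ and $t$, $\frac34\log b$ at $K-1$ other items, and $\frac14\log b$ elsewhere. For a suitable $C$ and small $\Delta$, the two vectors $w^0e^{\pm C\Delta v}$ have $\Delta_K\ge\Delta$ and different top-$K$ sets. The Kullback–Leibler divergence between their data distributions is $O(L\Delta^2/R)$. The claim follows from Pinsker's inequality.

**Error $O(\sqrt{R\log n/L})$ is attainable when $L\ge C\log n$.** We use inverse binomial sampling (DeGroot, 1959). Extend the comparisons on each edge to an infinite sequence. If $i$ beats $j$ with probability $p$, the numbers of losses preceding its successive wins are independent copies of a geometric variable $T$. The harmonic number $H_T=\sum_{k\le T}1/k$ has mean $\sum_{k\ge1}(1-p)^k/k=-\log p$. It is sub-Gaussian, since $H_T^2\le2T$.

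Average the first $\lfloor L/(2+2b)\rfloor$ copies for each of the two items, and subtract. This estimates $\log(w_i/w_j)$ with a centered sub-Gaussian error of scale $L^{-1/2}$. Except with probability $n^2e^{-cL}$, it uses only the first $L$ comparisons on every edge.

Now fit $\log w$ to these estimates by least squares. The error for a pair $s,t$ is a linear combination of the independent edge errors. The coefficients form the unit current from $s$ to $t$, so their squares sum to $R_{st}$. A union bound over pairs gives the claim.
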